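\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\ex}{ex}

\title{\bf Approximate Population Monotonic Allocation Schemes\\ for Vertex Cover Games: Thresholds at $13/28$ and $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Fang and Du (arXiv:2002.02824) showed that the vertex cover game on an unweighted graph has a population monotonic allocation scheme (PMAS for short) only if the graph is a forest.
We determine how much denser the graph can be when the scheme need only recover a fixed fraction $\alpha$ of the cost of each coalition.
The maximum number of edges on $n$ vertices is $\Theta(n\log\log n)$ for $0<\alpha<13/28$, $\Theta(n\log^* n)$ for $13/28<\alpha<1/2$, and $\Theta(n)$ for $1/2<\alpha\le 1$.
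The orders at $\alpha=13/28$ and $\alpha=1/2$ are left open.
\end{abstract}

\section{Introduction}
A cooperative cost game asks how players who obtain a service together should divide its cost.
A core allocation gives no group a reason to leave the grand coalition.
A PMAS, introduced by Sprumont \cite{Spru90}, does more: it divides the cost of every coalition, and no player pays more when others arrive.
Such schemes also give group-strategyproof mechanisms \cite{MS01}.
Many games have no PMAS, and the usual remedy is to keep monotonicity while recovering only a fraction $\alpha$ of the cost.
We call the result an $\alpha$-PMAS.

Games with an exact PMAS have been characterized within several classes, including coloring games \cite{HMN14}, matching games \cite{XF21} and assignment games \cite{Sol22}.
For the vertex cover games of Deng et al.\ \cite{DIN99}, whose players are the edges of a graph, Xiao et al.\ \cite{XFD20} proved that a PMAS exists precisely when every component is a tree of diameter at most $3$.
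They also described the integral PMAS-es by preference lists at the vertices.

The closest work on approximate schemes is that of Immorlica et al.\ \cite{IMM08}.
They gave vertex cover games with $m$ players in which only an $O(m^{-1/3})$ fraction can be recovered, and a scheme that always recovers a $1/(2\sqrt m)$ fraction.
A scheme of Aarts et al.\ \cite{ADWS23} for covering problems recovers a $1/(2\Delta)$ fraction on graphs of maximum degree $\Delta$.
These guarantees vanish as the average degree grows.
To our knowledge, it was not known whether a constant fraction can be recovered on any family of graphs with unbounded average degree.

We ask how far beyond forests approximation can take the theorem of Xiao et al.
Let $\ex(n,\alpha)$ be the maximum number of edges in an $n$-vertex graph whose vertex cover game has an $\alpha$-PMAS, so that $\ex(n,1)=n-1$.
For fixed $\alpha$ and $n\to\infty$, we prove that
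\[
\ex(n,\alpha)=
\begin{cases}
\Theta(n\log\log n) & \text{if } 0<\alpha<13/28,\\
\Theta(n\log^* n) & \text{if } 13/28<\alpha<1/2,\\
\Theta(n) & \text{if } 1/2<\alpha\le 1,
\end{cases}
\]
where the implied constants may depend on $\alpha$.
Thus any fraction below one half can be recovered on some graphs of arbitrarily large average degree, and no fraction above one half can.
We do not determine the order at the two thresholds themselves.

The proofs draw on work on the Erd\H{o}s--Sauer problem about regular subgraphs.
Our examples are a version of the random graph of Pyber, R\"odl and Szemer\'edi \cite{PRS95} and suitable subgraphs of it.
Our scheme uses preference lists, as in \cite{XFD20}, and charges each edge the smaller of two amounts set by its ends, as in \cite{IMM08}.
The $O(n\log\log n)$ bound follows quickly from a theorem of Janzer and Sudakov \cite{JS23}.
The $O(n\log^* n)$ bound needs a different obstruction, because by \cite{PRS95} this many edges do not force even a $3$-regular subgraph.

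Section \ref{sec:prel} collects definitions and quoted results.
Sections \ref{sec:half} and \ref{sec:upper} prove the upper bounds above $1/2$ and above $13/28$.
Section \ref{sec:scheme} introduces our scheme, and Section \ref{sec:dense} constructs the examples and completes the proof.
Section \ref{sec:end} discusses what remains open.

\section{Preliminaries}\label{sec:prel}

\subsection{Cooperative game theory}
A \emph{cooperative game} $(N,\gamma)$ has a finite set $N$ of players and a cost $\gamma(S)$ for each \emph{coalition} $S\subseteq N$.
For a vector $\boldsymbol a=(a_{S,i})_{\emptyset\ne S\subseteq N,\,i\in S}$ and $T\subseteq S$, write $a_S(T)=\sum_{i\in T}a_{S,i}$.
Given $0<\alpha\le1$, a nonnegative vector $\boldsymbol a$ is an \emph{$\alpha$-PMAS} if it satisfies
\begin{itemize}
\item[--] \emph{$\alpha$-efficiency}: $\alpha\gamma(S)\le a_S(S)\le\gamma(S)$ for every nonempty $S\subseteq N$;
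\item[--] \emph{monotonicity}: $a_{S,i}\le a_{T,i}$ whenever $i\in T\subseteq S$.
\end{itemize}
This is also called an $\alpha$-budget-balanced cross-monotonic cost-sharing scheme.

\subsection{Graph theory}
Graphs are finite, simple and unweighted, and subgraphs need not be induced.
The degree of $v$ in $H$ is $d_H(v)$, and we put $\chi(H)=|V(H)|-|E(H)|$.
For an edge set $S$ of $G$, the graph formed by $S$ is $G[S]$, and $d_S(v)$ counts the edges of $S$ at $v$.
Logarithms have base $2$, and $\log^* n$ is the number of times the logarithm must be applied to $n$ to reach a value at most $1$.
We quote Theorem 1.2 and Lemma 3.1 of \cite{JS23}.

\begin{lemma}[Janzer and Sudakov \cite{JS23}]\label{lem:JS}
For every positive integer $r$ there is $C_r$ such that, for $\Delta\ge4$, every graph with maximum degree at most $\Delta$ and average degree at least $C_r\log\log\Delta$ has an $r$-regular subgraph.
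\end{lemma}

\begin{lemma}[Janzer and Sudakov \cite{JS23}]\label{lem:KST}
Let $H$ be a $K_{r,r}$-free bipartite graph with parts $U$ and $T$.
If $d_H(v)\ge r|T|^{1-1/r}$ for all $v\in U$, then $|E(H)|\le r|T|$.
\end{lemma}

\subsection{Vertex cover games}
The \emph{vertex cover game} $\Gamma_G=(N,\gamma)$ has $N=E(G)$, and $\gamma(S)$ is the least number of vertices that meet all edges of $S$.
Thus $\gamma(S)$ is at least the size of any matching in $S$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=\emph{(\roman*)}]
\item If $\boldsymbol a$ is an $\alpha$-PMAS for $\Gamma_G$ and $T\subseteq S$ is covered by $z$ vertices, then $a_S(T)\le z$.
\item If $\Gamma_G$ has an $\alpha$-PMAS and $n\ge|V(G)|$, then $\ex(n,\alpha)\ge n|E(G)|/(2|V(G)|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), we have $a_S(T)\le a_T(T)\le\gamma(T)\le z$.
For (ii), take $\lfloor n/|V(G)|\rfloor$ disjoint copies of $G$, add isolated vertices, and apply the scheme in each copy.
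\end{proof}

\section{A linear bound above one half}\label{sec:half}
Above one half, the obstruction is a subdivided star whose outer edges each pay at most $1/2$.

\begin{theorem}\label{thm:linear}
Let $1/2<\alpha\le1$ and let $t>1/(\alpha-1/2)$ be an integer. Then $n-1\le\ex(n,\alpha)<5tn/2$.
\end{theorem}
\begin{proof}
A star with equal shares gives the lower bound.
Suppose that $G$ has $n$ vertices and at least $5tn/2$ edges, and that $\boldsymbol a$ is an $\alpha$-PMAS for $\Gamma_G$.
For distinct edges $i,j$ at a vertex $u$, call $j$ \emph{cheap for} $i$ if $a_{\{i,j\},j}\le1/2$.
As $\gamma(\{i,j\})=1$, one of the two is cheap for the other.
Call $i$ \emph{good at} $u$ if at least $2t$ edges at $u$ are cheap for $i$.
If $q$ edges at $u$ are not good at $u$, then $\binom q2\le q(2t-1)$, so $q<4t$.
Hence there are at least $2|E(G)|-4tn\ge tn$ ordered pairs $(u,v)$ such that $uv$ is good at $u$.

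Some vertex $v$ therefore has neighbors $u_1,\dots,u_t$ with $u_sv$ good at $u_s$.
Greedily choose distinct vertices $w_1,\dots,w_t\notin\{u_1,\dots,u_t\}$ such that $u_sw_s$ is cheap for $u_sv$.
The coalition $S=\{u_sv,u_sw_s:1\le s\le t\}$ has $\gamma(S)\ge t$ and $a_S(S)\le1+t/2$.
This gives $\alpha\le1/2+1/t$, a contradiction.
\end{proof}

\section{Triple systems and a bound above $13/28$}\label{sec:upper}
We first exclude regular subgraphs, by adapting the random coalition argument of Immorlica et al.\ \cite{IMM08}.

\begin{lemma}\label{lem:regular}
If $G$ has an $r$-regular bipartite subgraph with $r\ge2$ and $\Gamma_G$ has an $\alpha$-PMAS, then $\alpha\le2/\sqrt r$.
\end{lemma}
\begin{proof}
Let $\boldsymbol a$ be the scheme, let the subgraph $H$ have parts $A$ and $B$, and put $p=r^{-1/2}$.
Decompose $H$ into $r$ perfect matchings and choose one of them, $M$, uniformly at random.
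Independently, put each vertex of $B$ into a set $Z$ with probability $p$.
Let $S$ consist of $M$ and all edges of $H$ meeting $Z$.
Then $\gamma(S)=|A|=|B|$, and the edges meeting $Z$ pay at most $p|B|$ in expectation.

For $u\in A$, let $\delta$ be the set of edges of $H$ at $u$, and let $T_u$ be the set of those meeting $Z$.
By monotonicity, the expected payment of $(S\cap\delta)\setminus T_u$ is at most
\[
\frac1r\sum_{i\in\delta}\ \sum_{T\subseteq\delta\setminus\{i\}}\Pr[T_u=T]\,a_{T\cup\{i\},i}
=\frac{1-p}{pr}\sum_{\emptyset\ne T'\subseteq\delta}\Pr[T_u=T']\,a_{T'}(T')\le\frac1{pr}.
\]
Hence $\alpha\le p+1/(pr)=2/\sqrt r$.
\end{proof}

A \emph{triple system} in $G$ consists of disjoint nonempty vertex sets $X,B_1,B_2,B_3$ and, for each $u\in X$, chosen neighbors $u^1\in B_1$, $u^2\in B_2$ and $u^3\in B_3$.
We say that $u$ \emph{uses} these three vertices.
Let $\mu(v)$ count the members of $X$ using $v$, and let $\mu(v,w)$ count those using both $v$ and $w$.
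For an integer $L\ge4$, the system is \emph{$L$-spread} if there are numbers $0<D_1\le D_2\le D_3$ such that
\begin{enumerate}[label=(T\arabic*)]
\item $\mu(v)\le D_k$ for $v\in B_k$, and $|B_k|\le L|X|/(2D_k)$, for $k=1,2,3$;
\item $\mu(v,w)\le D_k/L^5$ for $v\in B_k$ and $w\in B_l$ with $k<l$.
\end{enumerate}
The ratios between the $D_k$ are unrestricted. This freedom lets us find such a system in very sparse graphs.

\begin{lemma}\label{lem:structure}
Let $n$ be sufficiently large in terms of $L_0$.
Every $n$-vertex graph with at least $1000n\log^*n$ edges and no $25$-regular bipartite subgraph contains an $L$-spread triple system for some $L\ge L_0$.
\end{lemma}
\begin{proof}
Put $d=500\log^*n$.
The graph has a bipartite subgraph with at least $dn$ edges, and hence one with minimum degree at least $d$.
Name the parts of the latter $A$ and $B$, with $|A|\ge|B|$.
Keep exactly $d$ edges at each vertex of $A$, and call the result $H$.

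The subgraph of $H$ induced by $A$ and $\{v\in B:d_H(v)\le2^d\}$ has at most $2|A|$ vertices.
By Lemma \ref{lem:JS}, it has at most $C_{25}|A|\log d\le d|A|/2$ edges.
Delete these low-degree vertices from $B$. At least $d|A|/2$ edges remain.

Next we reduce common neighborhoods, following the proof of \cite[Lemma 3.2]{JS23}.
Process the vertices $v\in B$ in nondecreasing order of $d_H(v)$.
Let $T$ be the current neighborhood of $v$, and let $U$ be the set of later vertices with more than $25|T|^{24/25}$ current neighbors in $T$.
Delete all edges between $U$ and $T$.
The graph is $K_{25,25}$-free, so by Lemma \ref{lem:KST} this deletes at most $25|T|$ edges, while the $|T|$ edges at $v$ survive to the end.
The final graph $H'$ thus has at least $d|A|/52$ edges.
Moreover, distinct $v,w\in B$ have at most
\begin{equation}\label{eq:codeg}
25\min\{d_H(v),d_H(w)\}^{24/25}
\end{equation}
common neighbors in $H'$.
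Since degrees in $A$ are at most $d$, at least $|A|/104$ vertices of $A$ have degree at least $d/104$ in $H'$. Call them \emph{rich}.

For $v\in B$ put $\ell(v)=\lceil\log d_H(v)\rceil$, so that $d<\ell(v)\le n$.
Define $t_0=d$ and $t_{j+1}=2^{t_j/1000}$.
For large $n$ we have $t_{j+1}\ge1000t_j$, and therefore $t_{j+2}\ge2^{t_j}$.
So the intervals $(t_j,t_{j+1}]$ with $0\le j<2\log^*n$ contain all values of $\ell$.
As $d/104>4\log^*n$, each rich vertex $u$ has three neighbors $u^1,u^2,u^3$ in $H'$ whose values $\ell(u^1)\le\ell(u^2)\le\ell(u^3)$ lie in one interval.

At least a $1/d$ fraction of the rich vertices share the same interval $(t_j,t_{j+1}]$. Put $t=t_{j+1}$.
At least a $t^{-3}$ fraction of these share the same three values $(\ell_1,\ell_2,\ell_3)$.
A random choice shows that $B$ has a coloring with colors $1,2,3$ such that, for at least a $1/27$ fraction of the remaining $u$, each $u^k$ has color $k$.
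Let $X$ be the set of these $u$, and put
\[
B_k=\{u^k:u\in X\},\qquad D_k=2^{\ell_k},\qquad L=\lfloor t^4\rfloor .
\]
Then $|A|\le2808dt^3|X|$, and $D_k/2<d_H(v)\le D_k$ for $v\in B_k$. Hence $\mu(v)\le D_k$ and
\[
|B_k|\le2d|A|/D_k\le5616d^2t^3|X|/D_k .
\]
Since $t\ge2^{d/1000}$, both (T1) and $L\ge\max\{L_0,4\}$ hold for large $n$.
Finally, for $v\in B_k$ and $w\in B_l$ with $k<l$, the bound \eqref{eq:codeg} gives
$\mu(v,w)\le25D_k2^{-t_j/25}=25D_kt^{-40}\le D_k/L^5$.
\end{proof}

The next lemma extracts the coalitions we need. Its sampling step is modeled on \cite[Lemmas 3.7 and 4.1]{JS23}.

\begin{lemma}\label{lem:select}
Consider a triple system with $m=|X|$, a permutation $(f,g,h)$ of $(1,2,3)$, an integer $q\ge1$, and reals $D>0$ and $0<p\le1$. Suppose that
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\mu(v)\le D$ and $\mu(v,w)\le pD$ for $v\in B_g\cup B_h$ and $w\in B_f$;
\item $\mu(v,w)\le pm/(4q|B_g|)$ for $v\in B_g$ and $w\in B_h$.
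\end{enumerate}
Then there is a nonempty set $X'\subseteq X$ whose members use each vertex of $B_g$ either $0$ or $q$ times, each vertex of $B_h$ at most once, and at most $256pD|B_f||X'|/m$ vertices of $B_f$.
\end{lemma}
\begin{proof}
Put each vertex of $B_f$ into $Z$ independently with probability $p$, and let $X_1=\{u\in X:u^f\in Z\}$.
Let $X_2$ consist of those $u\in X_1$ for which each of $u^g,u^h$ is used by at most $16pD$ members of $X_1$.
Given $u\in X_1$, the expected number of members of $X_1$ using $v\in\{u^g,u^h\}$ is at most $\mu(v,u^f)+p\mu(v)\le2pD$.
By Markov's inequality, $\Pr[u\in X_2]\ge3p/4$.
So $|X_2|-m|Z|/(4|B_f|)$ has expectation at least $pm/2$, and we can fix $Z$ with
\begin{equation}\label{eq:sample}
|X_2|\ge pm/2\qquad\text{and}\qquad|Z|\le4|B_f||X_2|/m .
\end{equation}

Let $X'$ be a largest subset of $X_2$ satisfying the required conditions on $B_g$ and $B_h$.
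Call $u\in X_2$ \emph{free} if neither $u^g$ nor $u^h$ is used by $X'$.
At most $32pD|X'|$ members of $X_2$ are not free.
The free members using a given $v\in B_g$ use fewer than $q$ vertices of $B_h$, since otherwise $q$ of them could be added to $X'$.
By (b), there are at most $pm/4\le|X_2|/2$ free members in all.
Hence $|X_2|\le64pD|X'|$, and \eqref{eq:sample} completes the proof.
\end{proof}

The constant $13/28$ comes from a conflict over the middle edge $uu^2$.
If this edge pays little, we build a coalition that relies on it. If it pays much, we build one that relies on the other two edges at $u$.

\begin{lemma}\label{lem:obstruction}
If $G$ contains an $L$-spread triple system and $\Gamma_G$ has an $\alpha$-PMAS, then $\alpha\le13/28+257/L$.
\end{lemma}
\begin{proof}
Let $\boldsymbol a$ be the scheme. For $u\in X$, put $T_u=\{uu^1,uu^2,uu^3\}$ and $x(u)=a_{T_u,uu^2}$.
Split $X$ according to whether $x(u)\le13/28$, and replace $X$ by a part of size $m\ge|X|/2$.
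The bounds on $\mu$ remain valid, and $|B_k|\le Lm/D_k$.

Case 1: $x(u)\le13/28$ for all $u\in X$.
Apply Lemma \ref{lem:select} with $(f,g,h)=(3,1,2)$, $q=L$, $D=D_2$ and $p=L^{-2}$.
Condition (a) holds as $pD=D_2/L^2$.
Condition (b) holds as $pm/(4q|B_1|)\ge D_1/(4L^4)\ge D_1/L^5$.
Since $pD|B_3|/m\le1/L$, the set $X'$ uses at most $256|X'|/L$ vertices of $B_3$. It uses exactly $|X'|/L$ vertices of $B_1$.

Let $S=\bigcup_{u\in X'}T_u$.
The edges $uu^2$ with $u\in X'$ form a matching, and each pays at most $13/28$ in $S$.
Applying Lemma \ref{lem:basic}(i) to the other edges, we obtain
\[
\alpha|X'|\le a_S(S)\le\Big(\frac{13}{28}+\frac{257}L\Big)|X'| .
\]

Case 2: $x(u)>13/28$ for all $u\in X$.
Apply Lemma \ref{lem:select} with $(f,g,h)=(2,3,1)$, $q=4$, $D=D_3$ and $p=D_2/(L^2D_3)$.
Again $pD=D_2/L^2$, which gives (a).
Condition (b) holds as $pm/(16|B_3|)\ge D_2/(16L^3)\ge D_1/L^5$.
Since $pD|B_2|/m\le1/L$, the set $X'$ uses at most $256|X'|/L$ vertices of $B_2$.

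The set $X'$ splits into groups of four with a common vertex $u^3$.
The four edges $uu^3$ of a group form a coalition of cost $1$, in which some edge pays at most $1/4$.
Choose one such edge in each group, and call its end in $X'$ \emph{special}.
Let $S$ consist of the edge $uu^3$ for each special $u$ and of $T_u$ for each other $u\in X'$.
The edges $uu^3$ for special $u$ and $uu^1$ for the other $u$ form a matching of size $|X'|$.
For nonspecial $u$, the edges $uu^1$ and $uu^3$ together pay at most $1-x(u)<15/28$ in $S$. Hence
\[
\alpha|X'|\le a_S(S)\le\Big(\frac14\cdot\frac14+\frac34\cdot\frac{15}{28}+\frac{256}L\Big)|X'|
=\Big(\frac{13}{28}+\frac{256}L\Big)|X'| .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For every fixed $0<\alpha\le1$, we have $\ex(n,\alpha)=O(n\log\log n)$.
If $\alpha>13/28$ and $n$ is sufficiently large in terms of $\alpha$, then $\ex(n,\alpha)<1000n\log^*n$.
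\end{theorem}
\begin{proof}
Suppose that $\Gamma_G$ has an $\alpha$-PMAS, and fix an integer $r>4/\alpha^2$.
By Lemma \ref{lem:regular}, $G$ has no $r$-regular bipartite subgraph.
Lemma \ref{lem:JS}, applied to a bipartite subgraph with at least half of the edges, gives the first bound.
If $\alpha>13/28$, we may take $r=25$.
Lemmas \ref{lem:structure} and \ref{lem:obstruction}, with $L_0>257/(\alpha-13/28)$, then give the second.
\end{proof}

\section{A preference-based scheme for layered graphs}\label{sec:scheme}
A \emph{layered graph} is a bipartite graph with parts $A$ and $B$, together with a partition of $B$ into \emph{layers} $B_1,\dots,B_b$, such that each vertex of $A$ has at most one neighbor in each layer.
We write $B_{\le j}$, $B_{<j}$ and $B_{>j}$ for the corresponding unions of layers.
Vertices of $A$ prefer earlier layers.
For $uv\in S$ with $u\in A$ and $v\in B_j$, the \emph{rank} $r_S(uv)$ is the number of edges of $S$ from $u$ to $B_{\le j}$.

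Fix $\rho\in\{13/28,\,1/2\}$ and put $\beta=1-2\rho$. In both cases $\rho-\beta\ge1/3$.
The \emph{$\rho$-scheme} is defined by
\[
a_{S,uv}=\min\Big\{c_{r_S(uv)},\ \frac1{d_S(v)}\Big\},\qquad\text{where }(c_1,c_2,c_3,c_4,\dots)=(\rho,\rho,\beta,0,\dots).
\]
Ranks and degrees do not decrease when $S$ grows, so the scheme is monotonic.
The edges at any vertex pay at most $1$ in total, and summing over a minimum vertex cover gives $a_S(S)\le\gamma(S)$.
To bound $a_S(S)$ from below, define for integers $w\ge0$
\[
\varphi(w)=\max\Big\{0,\ \rho-\beta w-\frac1{w+1}\Big\}.
\]

\begin{lemma}\label{lem:account}
Let $0\le k\le b$, and let $S$ be a coalition in which each vertex of $A$ has at most one edge to $B_{>k}$.
Let $A^*$ be the set of vertices of $A$ with at least two edges of $S$ to $B_{\le k}$, and let $F$ be the graph formed by the edges of $S$ between $A^*$ and $B_{\le k}$.
For $v\in B_{>k}$, let $w(v)$ count the edges of $S$ from $v$ to $A^*$.
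Then the $\rho$-scheme satisfies
\[
a_S(S)\ge\rho\gamma(S)+\rho\chi(F)-\sum_{v\in B_{>k}}\varphi(w(v)).
\]
\end{lemma}
\begin{proof}
For $v\in B$, let $g(v)$ be the total payment of the edges of $S$ at $v$.
Put $y(v)=1$ if one of these edges ends in $A\setminus A^*$, and $y(v)=0$ otherwise.
The set $A^*\cup\{v:y(v)=1\}$ covers $S$, so
\begin{equation}\label{eq:cover}
\gamma(S)\le|A^*|+\sum_{v\in B}y(v).
\end{equation}
Let $A^{**}=\{u\in A^*:d_F(u)\ge3\}$. Below, $d$ stands for $d_S(v)$.

First let $v\in B_{\le k}$.
If $v\notin V(F)$, all edges of $S$ at $v$ have rank $1$, and so $g(v)\ge\rho y(v)$.
If $v\in V(F)$, let $h(v)$ count its edges of rank at least $3$, and let $t(v)\le h(v)$ count those of rank exactly $3$. We claim that
\begin{equation}\label{eq:local}
g(v)\ge\rho\big(y(v)+1-h(v)\big)+\beta t(v).
\end{equation}
If $d\le2$, then $g(v)=\rho(d-h(v))+\beta t(v)$, and $d\ge y(v)+1$ because $v$ has an edge in $F$.
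If $d\ge3$, each edge of rank at most $2$ pays $1/d$. Then $g(v)\ge1-h(v)/3\ge2\rho-(\rho-\beta)h(v)$, which again gives \eqref{eq:local}.

Over $v\in V(F)\cap B$, the numbers $h(v)$ sum to $|E(F)|-2|A^*|$ and the numbers $t(v)$ sum to $|A^{**}|$.
There are $|V(F)|-|A^*|$ such vertices, so
\begin{equation}\label{eq:low}
\sum_{v\in B_{\le k}}g(v)\ge\rho\sum_{v\in B_{\le k}}y(v)+\rho|A^*|+\rho\chi(F)+\beta|A^{**}| .
\end{equation}

Now let $v\in B_{>k}$, put $w=w(v)$, and let $z(v)$ count the edges of $S$ from $v$ to $A^{**}$. We claim that
\begin{equation}\label{eq:high}
g(v)+\beta z(v)\ge\rho y(v)-\varphi(w).
\end{equation}
We may assume that $y(v)=1$, so that $d\ge w+1$.
The $d-w$ edges from $v$ to $A\setminus A^*$ have rank at most $2$, and the edges to $A^*\setminus A^{**}$ have rank $3$.
If $d\le2$, then $g(v)\ge\rho$. If $d\ge3$, then
\[
g(v)+\beta z(v)\ge\frac{d-w}d+w\min\Big\{\beta,\frac1d\Big\}\ge\min\Big\{\frac1{w+1}+\beta w,\ 1\Big\}\ge\rho-\varphi(w).
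\]
This proves \eqref{eq:high}.
The assumption on $S$ gives $\sum_{v\in B_{>k}}z(v)\le|A^{**}|$.
Sum \eqref{eq:high} over $B_{>k}$, add \eqref{eq:low}, and apply \eqref{eq:cover}.
\end{proof}

\section{Graphs attaining the bounds}\label{sec:dense}
Lemma \ref{lem:account} is effective when $F$ is nearly a forest.
The following version of the construction of Pyber et al.\ \cite{PRS95} ensures this for a suitable choice of $k$.

\begin{lemma}\label{lem:PRS}
Let $R\ge4$ be an integer and $\varepsilon=1/R$.
There is an integer $M\ge2$ such that the following holds with $\Delta_j=2^{M^j}$.
For every $b\ge1$ and $m=\Delta_{b+1}$, there is a layered graph $G^*$ with $b$ layers in which
\begin{enumerate}[label=\emph{(P\arabic*)}]
\item $m/2\le|A|\le m$ and $|B_j|=m/\Delta_j$, each vertex of $A$ has one neighbor in every layer, and each vertex of $B_j$ has degree at most $\Delta_j$;
\item every cycle has more than $R$ vertices;
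\item for $1\le j\le b$, every $U\subseteq A\cup B_{<j}$ with $|U|\le6R|B_j|$ spans at most $(1+\varepsilon)|U|$ edges.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $M$ large in terms of $R$. Start with $|A|=m$ and $|B_j|=m/\Delta_j$, so that there are at most $2m$ vertices.
Independently for each $j$, choose a uniformly random map $A\to B_j$ with all fibers of size $\Delta_j$, and join each vertex to its image.
Any $f$ prescribed pairs in $A\times B_j$ are all edges with probability either $0$ or at most $\Delta_j^f/(m(m-1)\cdots(m-f+1))\le(e\Delta_j/m)^f$.

Property (P3) is trivial for $j=1$.
Let $j\ge2$ and $1\le s\le6R|B_j|$, and put $\Delta=\Delta_{j-1}$, $f=\lfloor(1+\varepsilon)s\rfloor+1$ and $\theta=s/m\le6R\Delta^{-M}$.
For large $M$ we have $e^2\Delta\theta\le1$.
The probability that some $s$-subset of $A\cup B_{<j}$ spans at least $f$ edges is at most
\[
\binom{2m}s\binom{s^2}f\Big(\frac{e\Delta}m\Big)^f
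\le\Big(\frac{2e}\theta\Big)^s(e^2\Delta\theta)^{(1+\varepsilon)s}
\le(2e^5\Delta^2\theta^\varepsilon)^s\le\Delta^{-s}.
\]
So (P3) fails with probability at most $\sum_{j\ge1}1/(\Delta_j-1)<1/2$.

The expected number of cycles with at most $R$ vertices is at most $R(2e\Delta_b)^R\le\Delta_b^M/4=m/4$.
Hence some outcome satisfies (P3) and has at most $m/2$ such cycles.
Delete one vertex of $A$ from each of them.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $G$ be a spanning subgraph of $G^*$, let $\emptyset\ne S\subseteq E(G)$, and put $\tau=\gamma(S)$.
There is an index $l\in\{1,\dots,b\}$ with the following properties, where $S'$ and $S''$ consist of the edges of $S$ meeting $B_{\le l}$ and $B_{<l}$, respectively.
\begin{enumerate}[label=\emph{(\roman*)}]
\item $\gamma(S')\ge(1-\varepsilon)\tau$, and the $\rho$-scheme satisfies $a_S(S)\ge a_{S'}(S')$.
\item The set $W=\{v:d_{S''}(v)\ge2\}$ has at most $3\tau$ vertices.
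\item Every subgraph $H$ of $G[S'']$ has $\chi(H)\ge-3\varepsilon\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $l$ be the largest index with $|B_l|\ge\varepsilon\tau/2$. It exists because $\tau\le|B|\le2|B_1|$.
Layer sizes at least halve at each step, so $|B_{>l}|\le\varepsilon\tau$.
Passing from $S'$ to $S$ changes neither the rank of an edge of $S'$ nor the degree of its end in $B$. This proves (i).

Since $3\tau\le6R|B_l|$, property (P3) applies to all subsets of $A\cup B_{<l}$ with at most $3\tau$ vertices.
Let $C$ be a minimum vertex cover of $G[S'']$, so that $|C|\le\tau$.
If $|W|>3\tau$, then $C$ and any $2\tau$ vertices of $W\setminus C$ together span at least $4\tau>(1+\varepsilon)3\tau$ edges, which is impossible. This proves (ii).

Deleting a vertex of degree at most $1$ does not increase $\chi$.
So for (iii) we may assume that $V(H)\subseteq W$, and then (P3) gives $\chi(H)\ge-\varepsilon|W|\ge-3\varepsilon\tau$.
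\end{proof}

\begin{theorem}\label{thm:loglog}
For every fixed $0<\alpha<13/28$, we have $\ex(n,\alpha)=\Theta(n\log\log n)$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:upper} gives the upper bound.
For the lower bound, take $\rho=13/28$, so that $\beta=1/14$.
For every integer $w\ge0$,
\[
\frac w{14}+\frac1{w+1}-\frac{13}{28}=\frac{(2w-5)(w-3)}{28(w+1)}\ge0,
\]
and hence $\varphi(w)=0$.
Choose $R$ with $(1-4\varepsilon)\rho\ge\alpha$, and use the $\rho$-scheme on $G=G^*$.
Given a nonempty coalition $S$, take $l$ from Lemma \ref{lem:scale} and apply Lemma \ref{lem:account} to $S'$ with $k=l-1$.
As $F$ is a subgraph of $G[S'']$, we get
\[
a_S(S)\ge\rho\gamma(S')+\rho\chi(F)\ge(1-4\varepsilon)\rho\tau\ge\alpha\gamma(S).
\]
So $\Gamma_{G^*}$ has an $\alpha$-PMAS for every $b$.
The graph has at most $2m=2\cdot2^{M^{b+1}}$ vertices and at least $bm/2$ edges.
For the largest $b$ with $2m\le n$, Lemma \ref{lem:basic}(ii) gives $\ex(n,\alpha)\ge bn/8=\Omega(n\log\log n)$.
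\end{proof}

For $\rho=1/2$ the losses $\varphi(w(v))$ can be positive, and the term $\rho\chi(F)$ must pay for them.
We therefore thin out $G^*$ so that the neighbors of any one layer lie far apart in $F$.

\begin{theorem}\label{thm:logstar}
Let $13/28<\alpha<1/2$, and let $n$ be sufficiently large in terms of $\alpha$. Then
\[
\tfrac1{40}\,n\log^*n\le\ex(n,\alpha)<1000\,n\log^*n .
\]
\end{theorem}
\begin{proof}
Theorem \ref{thm:upper} gives the upper bound. For the lower bound, choose $R$ with $(1-5\varepsilon)/2\ge\alpha$.

We first construct the graph. Define $b_0=0$, $b_1=1$ and $b_{s+1}=b_s+\Delta_{b_s}^{2R+1}$ for $s\ge1$.
Given $K\ge1$, take $G^*$ with $b_K$ layers.
We build spanning subgraphs $G_0\subseteq\dots\subseteq G_K$ of $G^*$, where $G_0$ has no edges and $G_s$ has edges only to $B_{\le b_s}$.
Given $G_s$, color $A$ with the colors $b_s+1,\dots,b_{s+1}$ so that
\begin{equation}\label{eq:far}
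\text{distinct vertices of the same color are at distance more than $2R$ in $G_s$.}
\end{equation}
This is trivial for $s=0$. For $s\ge1$ a greedy coloring succeeds, because $G_s$ has maximum degree at most $\Delta_{b_s}$.
Obtain $G_{s+1}$ by joining each vertex of color $j$ to its $G^*$-neighbor in $B_j$.
Put $G=G_K$. Every vertex of $A$ has degree $K$ in $G$.

We next show that the $\rho$-scheme with $\rho=1/2$ is an $\alpha$-PMAS for $\Gamma_G$.
Here $\beta=0$ and $\varphi(0)=0$, while for $w\ge1$
\begin{equation}\label{eq:phi}
\varphi(w)=\frac{w-1}{2(w+1)}\le\frac{w-1}6 .
\end{equation}
Given a nonempty coalition $S$, take $l$ from Lemma \ref{lem:scale}, and let $s$ satisfy $b_s<l\le b_{s+1}$.
Each vertex of $A$ has at most one edge of $S'$ to $B_{>b_s}$, so Lemma \ref{lem:account} applies to $S'$ with $k=b_s$.
The resulting graph $F$ is a subgraph of both $G_s$ and $G[S'']$.
We bound the losses in the layers before $B_l$ and in $B_l$ separately.

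Let $Y$ be the set of vertices $v\in B_{<l}\setminus B_{\le b_s}$ with $w(v)\ge1$.
Adding $Y$ to $F$, together with the edges of $S'$ between $Y$ and $A^*$, gives a subgraph $H$ of $G[S'']$ with $\chi(H)=\chi(F)-\sum_{v\in Y}(w(v)-1)$.
By Lemma \ref{lem:scale}(iii),
\begin{equation}\label{eq:middle}
\sum_{v\in Y}(w(v)-1)\le\chi(F)+3\varepsilon\tau .
\end{equation}

Let $Q$ be the set of vertices of $A^*$ with an edge of $S'$ to $B_l$. All of them have color $l$.
Call $u\in Q$ \emph{lonely} if its component in $F$ is a tree containing no other vertex of $Q$.
If $F^\circ$ is the union of the components of $F$ that are not trees, then $F$ has $\chi(F)-\chi(F^\circ)$ tree components.
By Lemma \ref{lem:scale}(iii), there are at most $\chi(F)+3\varepsilon\tau$ lonely vertices.

Every other $u\in Q$ starts a path in $F$ with $R$ vertices, all of them in $W$.
Indeed, $u\in A^*\subseteq W$.
If its component contains another vertex of $Q$, take the first $R$ vertices of a path to that vertex, using \eqref{eq:far}.
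Otherwise follow a shortest path to a cycle, continue along the cycle, and take the first $R$ vertices, using (P2).
By \eqref{eq:far}, the paths of different vertices $u$ are disjoint, so there are at most $|W|/R\le3\varepsilon\tau$ of them. Consequently,
\begin{equation}\label{eq:last}
\sum_{v\in B_l}w(v)=|Q|\le\chi(F)+6\varepsilon\tau .
\end{equation}
Combining Lemmas \ref{lem:account} and \ref{lem:scale} with \eqref{eq:phi}--\eqref{eq:last}, and using $\chi(F)\ge-3\varepsilon\tau$, we obtain
\[
a_S(S)\ge\frac{(1-\varepsilon)\tau}2+\frac{\chi(F)}2-\frac{2\chi(F)+9\varepsilon\tau}6
=\frac{(1-4\varepsilon)\tau}2+\frac{\chi(F)}6
\ge\frac{(1-5\varepsilon)\tau}2\ge\alpha\gamma(S).
\]

Finally we estimate the size of $G$.
Once $s$ is large in terms of $R$, we have $\log\log\log b_{s+1}\le b_s$.
Since $|V(G)|\le2\Delta_{b_K+1}$, it follows that $\log^*|V(G)|\le3K+O_R(1)$.
Hence $K=\lfloor(\log^*n)/4\rfloor$ gives $|V(G)|\le n$ for large $n$.
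As $|E(G)|=K|A|\ge K|V(G)|/4$, Lemma \ref{lem:basic}(ii) yields $\ex(n,\alpha)\ge Kn/8\ge\frac1{40}n\log^*n$.
\end{proof}

\section{Concluding remarks}\label{sec:end}
Theorems \ref{thm:linear}, \ref{thm:loglog} and \ref{thm:logstar} give the order of $\ex(n,\alpha)$ for every fixed $\alpha\in(0,1]$ other than $13/28$ and $1/2$.
Since $\ex(n,\alpha)$ is nonincreasing in $\alpha$, the order at $13/28$ lies between $n\log^*n$ and $n\log\log n$, and the order at $1/2$ lies between $n$ and $n\log^*n$.
We leave these two cases open, as well as the dependence on $\alpha$ of the constants in Theorem \ref{thm:loglog}.
Although our graphs come from a random construction, the schemes are explicit: given the layers, a player's share depends only on the edges of the coalition at its two ends.

\begin{thebibliography}{99}
\bibitem{ADWS23} S. Aarts, J. Dentes, M. Wu, and D. Shmoys. Bounding the price-of-fair-sharing using knapsack-cover constraints to guide near-optimal cost-recovery algorithms. arXiv:2309.16914, 2023.
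\bibitem{DIN99} X. Deng, T. Ibaraki, and H. Nagamochi. Algorithmic aspects of the core of combinatorial optimization games. \emph{Math. Oper. Res.}, 24:751--766, 1999.
\bibitem{HMN14} H. Hamers, S. Miquel, and H. Norde. Monotonic stable solutions for minimum coloring games. \emph{Math. Program.}, 145:509--529, 2014.
\bibitem{IMM08} N. Immorlica, M. Mahdian, and V. S. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. \emph{ACM Trans. Algorithms}, 4(2), Article 24, 2008.
\bibitem{JS23} O. Janzer and B. Sudakov. Resolution of the Erd\H{o}s--Sauer problem on regular subgraphs. \emph{Forum Math. Pi}, 11:e19, 2023. Numbering as in arXiv:2204.12455.
\bibitem{MS01} H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. \emph{Econom. Theory}, 18:511--533, 2001.
\bibitem{PRS95} L. Pyber, V. R\"odl, and E. Szemer\'edi. Dense graphs without 3-regular subgraphs. \emph{J. Combin. Theory Ser. B}, 63:41--54, 1995.
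\bibitem{Sol22} T. Solymosi. Assignment games with population monotonic allocation schemes. arXiv:2210.17373, 2022.
\bibitem{Spru90} Y. Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. \emph{Games Econ. Behav.}, 2:378--394, 1990.
\bibitem{XF21} H. Xiao and Q. Fang. Population monotonicity in matching games. arXiv:2105.00621, 2021.
\bibitem{XFD20} H. Xiao, Q. Fang, and D.-Z. Du. Population monotonic allocation schemes for vertex cover games. arXiv:2002.02824, 2020.
\end{thebibliography}
\end{document}
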